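\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{From Whole Reports to Single Draws: A Short Proof that Randomized Index Satisfies Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CRIAD, a protocol of Ye et al., answers subset counting queries under Local Differential Privacy (LDP) by releasing a few bits of a padded vector and hiding their indexes. Its main theorem states that with category size $d$, $m$ dummies, $s$ samples and $g$ groups, the privacy budget is $\ln\big(\binom{d/g}{s}/\binom{m}{s}\big)$. The original proof evaluates a worst case over all inputs and reports, but does not show that this case is the worst.

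We give a complete proof with one displayed inequality. It follows the report one draw at a time, and needs neither the output distribution nor a worst case. We also give short proofs of the unbiasedness and variance guarantees, with a correction that is necessary when grouping and suppression occur together.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A service provider often wants to know how many items of one category its users hold in total, although it should learn little about any one user. Local Differential Privacy (LDP)~\cite{duchi,kasi} formalizes this requirement, and it is usually met by perturbing what each user reports. Ye et al.~\cite{ye} take a different route. In their protocol CRIAD (Counting via Randomized Index with Augmented Dummies), a user pads her bit vector with dummies, samples some of its bits, and keeps their positions secret.

The protocol rests on the theorem that this sampling satisfies LDP~\cite[Theorem~4.3]{ye}. With one sample the theorem is immediate. With several samples the bits are dependent, and one seems to face a maximization of a ratio of hypergeometric probabilities over two inputs and a report. A small instance shows why no such maximization is needed.

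{\bf Example.} {\it Two users hold the vectors $111100$ and $110000$, and each draws two bits without replacement. Their supplies of either bit value differ by $2$, and this remains so if both discard the same bit. Every supply is at least $2$ before the first draw and at least $1$ before the second. Hence any report is at most $(1+\frac22)(1+\frac21)=6$ times as likely for one user as for the other, and $6=\binom42/\binom22$.}

The general proof is no longer than this example. This paper makes two contributions.
\begin{itemize}
\item We prove the privacy theorem of CRIAD for all parameters at once, with its exact constant, using only the chain rule of probability.
\item We derive the bias and variance of CRIAD from symmetry alone. This recovers the guarantees of~\cite{ye} when nothing is suppressed or there is a single group, and corrects them otherwise.
\end{itemize}

Section~\ref{sec:prelim} describes the protocol and the existing arguments. Section~\ref{sec:privacy} contains the new proof, and Section~\ref{sec:utility}, on which it does not depend, treats utility. Sections~\ref{sec:related} and~\ref{sec:conclusion} give related work and conclusions.

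\section{Preliminaries and Problem Definition}
\label{sec:prelim}
This section fixes the privacy notion and the protocol, and then locates the difficulty in the existing analysis.

\subsection{Local Differential Privacy}
All outputs in this paper lie in finite sets, so privacy can be checked one output at a time.
\begin{definition}[$\epsilon$-LDP]
A randomized algorithm $\mathcal A$ is $\epsilon$-LDP if
$\Pr[\mathcal A(R)=b]\le e^{\epsilon}\Pr[\mathcal A(R')=b]$
for all inputs $R,R'$ and every output $b$.
\end{definition}

\subsection{Problem Definition}
User $u_i$ ($1\le i\le n$) holds a private item set $R_i$. A category $c$ is a public set of $d$ items, and its \emph{subset counting query} is $Q(c)=\sum_i|R_i\cap c|$. CRIAD has integer parameters $m$ (dummies), $s$ (samples) and $g$ (groups). As in~\cite{ye}, the group size $k=d/g$ is an integer and $1\le s\le m\le k$.

\begin{algorithm}[t]
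\small
\caption{CRIAD~\cite[Algorithm~3]{ye}}
\label{alg:criad}
\begin{algorithmic}[1]
\STATE Choose a uniformly random partition $\G=(G_1,\dots,G_g)$ of $c$ into groups of size $k$
\FOR{each user $u_i$, independently}
\STATE Pick a group $G_r$ uniformly at random
\STATE Write $R_i\cap G_r$ as a $k$-bit indicator vector, and append $m$ dummy ones
\STATE If there are fewer than $m$ zeros, turn random ones into zeros until there are $m$ (\emph{suppression})
\STATE Draw $s$ of the $k+m$ bits uniformly without replacement, and report their values in the order drawn
\ENDFOR
\RETURN $\tilde Q(c)=\frac{d+gm}{s}\sum_i S_i-nmg$, where $S_i$ is the sum of the bits reported by $u_i$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:criad} restates the protocol.\footnote{The pseudocode in~\cite{ye} prints $d+m$ for the index range. The vector has length $d/g+m$, which is also the length used in the estimator and proofs there.} If a user holds $h$ items of her group, then after Line~5 her vector has $\max(k-h,m)$ zeros and $m+\min(h,k-m)$ ones. So it is always admissible in the following sense.
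\begin{definition}[Admissible Vector]
A bit vector of length $k+m$ is \emph{admissible} if each of the values $0$ and $1$ occurs in it at least $m$ and at most $k$ times.
\end{definition}

\subsection{Proofs from Existing Work}
\label{sec:existing}
{\bf Approach 1: Evaluating a Worst Case.}
The only proof of the theorem known to us is that of Ye et al. They tabulate the probabilities of the all-one and all-zero reports for each number of ones, and treat dummies, samples and groups in three stages. The second stage states, without argument, that the largest likelihood ratio is that of the all-one report under the two extreme vectors.

{\bf Approach 2: Chaining Adjacent Totals.}
In work on survey sampling, Bonn\'ery and Jamme~\cite[Section~2.3]{bj} compute the ratio of hypergeometric probabilities for two populations whose totals differ by one. They do not consider CRIAD, but their formula can supply the missing step. One maximizes it over the observed count, telescopes over the intermediate totals, and treats the opposite direction by exchanging zeros and ones.

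\subsection{Pitfalls of Existing Proofs}
The step asserted in Approach~1 is true, but it is the whole content of the theorem for $s>1$. The tables do not establish it, since they omit reports containing both values, whose probabilities need not be monotone in the number of ones. For $k=4$ and $m=s=2$, vectors with $2$, $3$ and $4$ ones yield the report $10$ with probabilities $\frac8{30}$, $\frac9{30}$ and $\frac8{30}$. Approach~2 covers such reports, at the cost of an explicit distribution, a maximization and a chain of intermediate inputs. In both approaches, the work comes from treating the report as a whole.

\section{Privacy Analysis by Single Draws}
\label{sec:privacy}
We first explain what is gained by looking at one draw, and then prove the theorem.

\subsection{Whole Reports vs.\ Single Draws}
LDP compares the probabilities that two inputs produce the \emph{same} report. Along that report the two vectors lose the same bits. Their supplies of a bit value may therefore shrink, but the difference between these supplies never changes. This holds for mixed and constant reports alike, so there are no cases to distinguish.

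\subsection{Privacy Guarantee of CRIAD}
\begin{theorem}[{Ye et al.~\cite[Theorem~4.3]{ye}}]
\label{thm:privacy}
Algorithm~\ref{alg:criad} is $\epsilon$-LDP for
$\epsilon=\ln\big(\binom{d/g}{s}\big/\binom{m}{s}\big)$.
\end{theorem}
\begin{proof}
Every input leads to a mixture of admissible vectors, so it suffices to compare two admissible vectors $V,V'$ on one report $b\in\{0,1\}^s$.

Suppose the first $j<s$ draws from each vector gave $b_1,\dots,b_j$, and let $a$ and $a'$ count the copies of $b_{j+1}$ left in $V$ and $V'$. Both counts started in $[m,k]$ and have dropped by the same amount, which is at most $j$. Thus $a-a'\le k-m$ and $a,a'\ge m-j>0$. The vectors have equally many bits left, so their probabilities of giving $b_{j+1}$ next are in the ratio
\begin{equation}
\label{eq:draw}
\frac{a}{a'}=1+\frac{a-a'}{a'}\le 1+\frac{k-m}{m-j}=\frac{k-j}{m-j}.
\end{equation}
Multiplying over $j=0,\dots,s-1$ bounds the ratio of their probabilities of giving $b$ by $\binom ks/\binom ms$.
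\end{proof}

Three further facts can be read off this proof.

{\bf The budget is exact.} A user who holds all of $c$ has $k$ ones, and a user who holds nothing has $m$. On the all-one report they have $a=k-j$ and $a'=m-j$, so Eq.~\ref{eq:draw} is an equality at every draw. The worst case named in~\cite{ye} thus follows from the proof.

{\bf The groups may be public.} The partition and the chosen group are independent of the data, and the proof applies when both are fixed. Revealing them costs no privacy.

{\bf Each sample has its own price.} Draw $j+1$ adds exactly $\ln\frac{k-j}{m-j}$ to the budget. For $k>m$ this increases with $j$, which explains why $s>1$ samples cost more than $s$ times the budget of one.

\section{Utility Analysis}
\label{sec:utility}
The accuracy of CRIAD can also be analyzed without its output distribution. Below, the item sets are fixed, and probabilities refer to all randomness of Algorithm~\ref{alg:criad}, including the partition. Put $h_{ir}=|R_i\cap G_r|$ and $x_+=\max(x,0)$. The number of items in excess of the suppression threshold is
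\[
L=\sum\nolimits_{i=1}^n\sum\nolimits_{r=1}^g\big(h_{ir}-(k-m)\big)_+ ,
\]
which is a function of $\G$.

\subsection{Bias and Variance}
\begin{theorem}
\label{thm:mean}
$\E[\tilde Q(c)\mid\G]=Q(c)-L$. In particular, $\tilde Q(c)$ is unbiased if $h_{ir}\le d/g-m$ always holds.
\end{theorem}
\begin{proof}
The group is uniform among $g$ choices, each draw is uniform among $k+m$ positions, and $g(k+m)=d+gm$. Hence
\[
\frac{d+gm}{s}\,\E[S_i\mid\G]=\sum_{r=1}^g\big(m+\min(h_{ir},k-m)\big).
\]
Sum over $i$ and subtract $nmg$.
\end{proof}

A user samples twice, first a group and then bits within it. One lemma handles both stages.

\begin{lemma}
\label{lem:var}
Suppose the sum of a random vector in $\{0,1\}^M$ has variance at most $M/4$. Then for $1\le\ell\le M$, the sum of $\ell$ of its bits, drawn uniformly without replacement, has variance at most $\ell/4$.
\end{lemma}
\begin{proof}
Continue until all bits $X_1,\dots,X_M$ are drawn. By symmetry they have a common variance $v$ and a common pairwise covariance $\gamma$, so
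\[
\Var[X_1+\dots+X_\ell]/\ell=v+(\ell-1)\gamma .
\]
This is affine in $\ell$. It is at most $1/4$ at $\ell=1$ because $X_1$ is a bit, and at $\ell=M$ by assumption. So it is at most $1/4$ in between.
\end{proof}

\begin{theorem}
\label{thm:var}
Let $B=\frac{n(d+gm)^2}{4s}$. Then
\begin{align*}
\Var[\tilde Q(c)]&\le B+\Var[L],\\
\E[(\tilde Q(c)-Q(c))^2]&\le B+\E[L^2].
\end{align*}
\end{theorem}
\begin{proof}
The group picked by $u_i$ is a uniform $k$-subset of $c$. The number $h$ of her items in it is thus a sum of $k$ draws from a fixed vector, and Lemma~\ref{lem:var} gives $\Var[h]\le k/4$. Her final vector has sum $\phi(h)$, where $\phi(x)=m+\min(x,k-m)$ is $1$-Lipschitz, so
\[
\Var[\phi(h)]\le\E\big[(\phi(h)-\phi(\E h))^2\big]\le\Var[h].
\]
As $k/4\le(k+m)/4$, a second use of the lemma gives $\Var[S_i]\le s/4$. Given $\G$ the users are independent, and $\E[\Var[S_i\mid\G]]\le\Var[S_i]$. Therefore
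\[
\E\big[\Var[\tilde Q(c)\mid\G]\big]\le\frac{(d+gm)^2}{s^2}\cdot\frac{ns}{4}=B.
\]
The law of total variance and Theorem~\ref{thm:mean} give the first bound. Adding the squared bias $(\E L)^2$ gives the second.
\end{proof}

\subsection{Impact of Suppression}
Theorem~\ref{thm:mean} contains the unbiasedness result~\cite[Theorem~4.4]{ye}. Theorems~4.5 and~4.6 of~\cite{ye} state that the expected shortfall of the estimate is
\[
L_0=\sum\nolimits_i\big(|R_i\cap c|-d+gm\big)_+
\]
and that its variance is at most $B$. Since $x_+$ is subadditive, $L\ge L_0\ge0$. If $g=1$, or if suppression never occurs, then $L$ equals the constant $L_0$, and both statements follow from Theorems~\ref{thm:mean} and~\ref{thm:var}. Without such a hypothesis, both can fail.

{\bf Example.} {\it Let $d=4$, $g=2$ and $m=s=1$, and let all users hold the same two items of $c$. These fall into one group with probability $1/3$. In that case $L=n$, and otherwise $L=0$. The expected shortfall is $n/3$, although $L_0=0$. The variance is at least $\Var[L]=2n^2/9$, which exceeds $B=9n$ for $n\ge41$.}

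The privacy guarantee is unaffected, as Theorem~\ref{thm:privacy} covers all inputs.

\section{Related Work}
\label{sec:related}
{\bf Randomized Index.}
The protocol, the statement of Theorem~\ref{thm:privacy}, its extremal inputs and the bound $B$ are due to Ye et al.~\cite{ye}. For $s=1$ and $k>m$, the report has the same distribution as the one-bit mechanism of Ding et al.~\cite{ding} applied to the count $\min(h,k-m)$ with range $[0,k-m]$.

{\bf Privacy from Sampling.}
The closest calculation outside~\cite{ye} is that of Bonn\'ery and Jamme~\cite[Result~9]{bj}, who give the exact central privacy budget of simple random sampling from a binary population with a bounded total. Applying generic group privacy to that budget does not recover Theorem~\ref{thm:privacy}. For $k=3$ and $m=s=1$ it gives $\ln4$, whereas the exact budget is $\ln3$. Earlier, Machanavajjhala et al.~\cite{map} analyzed synthetic data sampled with prior pseudo-counts, which play a role similar to that of the dummies.

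{\bf Proof Techniques.}
Multiplying conditional likelihood ratios is the standard argument for adaptive queries in differential privacy, and goes back to Dwork et al.~\cite{dmns}. Our observation is that it loses nothing for CRIAD, once one tracks the difference between the two supplies. The symmetry used in Lemma~\ref{lem:var} is the textbook device for deriving the finite population correction.

\section{Conclusion}
\label{sec:conclusion}
The privacy of CRIAD follows from two facts about vectors that have produced the same $j$ bits: their supplies of the next bit differ by at most $d/g-m$, and neither supply is below $m-j$. These facts give the exact budget for any numbers of dummies, samples and groups. They make no use of the alphabet being binary, so the same proof bounds the budget of any randomized-index scheme whose vectors have a common length and contain each symbol between $m$ and $d/g$ times.

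\end{document}
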